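# Performance Limits of Linear Controllers Having Integer Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract—** A linear controller with an integer state matrix can run over encrypted data indefinitely, without re-encryption or bootstrapping. Every single-input single-output plant is known to admit a stabilizing controller of this kind. This paper determines what the constraint costs in robustness. We consider a strictly proper, possibly multivariable, continuous-time plant under zero-order hold with sampling period $h$. The controllers are linear and $k$-periodic, with any order and with integer state matrices. For small $kh$, if the plant is not strongly stabilizable, their best gap-metric stability margin is of exact order $(kh)^r$, where $r$ is the smallest relative degree of the plant's entries. Otherwise it equals the best margin of stable $k$-periodic controllers. Furthermore, we settle the approximate conversion problem for time-invariant controllers with no pole on the unit circle other than $1$. The closed loop of such a controller is an $H_\infty$ limit of closed loops of time-invariant integer controllers if and only if its poles outside the unit circle form a Pisot set.

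## I. Introduction

This paper asks how well a plant can be controlled when the state matrix of the controller must consist of integers. Let
$$P(s)=C(sI-A)^{-1}B \tag{1}$$
be a minimal continuous-time plant of order $n\ge1$, with any number of inputs and outputs. Let $P_h$ be its zero-order-hold discretization with sampling period $h$. The controller reads the measured output $e$ and computes
$$\xi(t+1)=F_t\xi(t)+G_te(t),\qquad u(t)=H_t\xi(t)+J_te(t), \tag{2}$$
where the matrices are real and $k$-periodic in $t$. The case $k=1$ is that of linear time-invariant (LTI) controllers. We call (2) an *integer controller* if every $F_t$ is an integer matrix. Its order is not restricted.

The constraint comes from encrypted control [1], [2], where repeated multiplication by a non-integer state matrix exhausts the message space [3]. It can be bypassed by re-encrypting the control input and returning it to the controller [4], at the price of another communication channel. Designs of the form (2) avoid this channel. They include finite impulse response (FIR) approximations of stable controllers [5], a time-varying implementation [6], and controllers whose poles are Pisot numbers or other algebraic integers [7], [8]. The stable and marginally stable LTI integer controllers are described in [9], and several approaches are compared in [10].

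The closest result is due to Lee, Lee, and Kim [11]. They proved that every single-input single-output discrete-time plant is stabilized by an LTI integer controller. Under a coprimeness condition, they also converted a pre-designed controller into an integer one with the same transfer function from the reference to the output. Neither result bounds the effect of noise, disturbances, or model error. This leaves open whether an integer controller of sufficiently high order can perform as well as an unconstrained one.

We show that in general it cannot, and we find the exact order of the loss under fast sampling. Let $r$ be the least integer with $CA^{r-1}B\neq0$, and let $kh$ be small. If (1) is not strongly stabilizable, that is, not stabilizable by a stable LTI controller, then the best gap-metric stability margin of integer controllers lies between two constant multiples of $(kh)^r$. The margin of unconstrained controllers stays bounded away from zero. If (1) is strongly stabilizable, then integer controllers have exactly the same best margin as stable ones. The inverted pendulum of [11] belongs to the first class, with $r=2$.

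We then turn to the *conversion problem* for a fixed discrete-time plant. For an LTI controller with no pole on the unit circle other than $1$, we give a necessary and sufficient condition for its entire closed loop to be approximable by LTI integer controllers. The condition involves only the unstable poles of the controller, and only countably many configurations satisfy it.

Section II collects the tools and states the problem. Section III proves the law for the margin, Section IV treats conversion, and Section V gives concluding remarks.

*Notation:* The norm $\|\cdot\|$ is the Euclidean norm, its induced matrix norm, or the $\ell_2$-induced norm of a system. The imaginary unit is $\mathrm i$. The *length* of a polynomial is the sum of the absolute values of its coefficients. We write $\Delta(a):=\operatorname{diag}(a,1,\dots,1)$, and $E_{11}$ is a matrix of suitable size whose only nonzero entry is a $1$ at position $(1,1)$. Roots and eigenvalues are counted with multiplicity.

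## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $\mathcal S$ be the ring of proper real rational functions with no pole in $\operatorname{Re}s\ge0$. A square matrix over $\mathcal S$ is *unimodular* if its inverse is also over $\mathcal S$. We use the parity interlacing theorem [12], [13, Chs. 4, 5] in the following form. For a left coprime pair $(M,N)$ over $\mathcal S$ with $M$ square and nonsingular, some $Z$ over $\mathcal S$ makes $M-NZ$ unimodular if and only if $\det M$ has the same sign at all $s\in[0,\infty]$ where $N(s)=0$. In particular, (1) is strongly stabilizable if and only if
$$\det(s_0I-A)>0\quad\text{for every } s_0\in[0,\infty)\text{ with }P(s_0)=0. \tag{3}$$

The *Mahler measure* of a monic polynomial $D$ is $\mathcal M(D):=\prod\max(1,|\alpha|)$, the product being over its roots $\alpha$. We call $D$ *reciprocal* if its roots are closed under $\alpha\mapsto1/\alpha$. Smyth's theorem [14] states that an irreducible, nonreciprocal integer monic polynomial $D(z)\neq z$ satisfies
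$$\mathcal M(D)\ge\theta_0=1.3247\ldots, \tag{4}$$
where $\theta_0$ is the real root of $z^3-z-1$.

The next lemma shows that the integer constraint concerns only the unstable poles. It combines FIR approximation [5] with nonminimal realization [7].

**Lemma 1.** *Consider a finite-dimensional discrete-time LTI system with exogenous inputs and outputs, strictly proper from the control input to the measurement. Let it be stabilized by an LTI controller whose eigenvalues in $|z|\ge1$ are exactly the roots in $|z|\ge1$ of an integer monic polynomial $D$. Then the closed-loop map is a norm limit of closed-loop maps of stabilizing LTI integer controllers.*

*Proof.* Split the controller into a parallel connection of a stable part and a part whose state matrix $F_u$ has all eigenvalues in $|z|\ge1$. Replace the stable part by a long truncation of its impulse response, realized by a shift register. By the small gain theorem, stability is preserved and the closed-loop map changes arbitrarily little.

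Bring $F_u$ to block diagonal form with companion blocks, and put small nonzero numbers on the superdiagonal between consecutive blocks. This also changes the closed loop arbitrarily little. The new matrix is block triangular, so it has the same characteristic polynomial. It is an unreduced Hessenberg matrix, so it is cyclic.

Finally, append the companion matrix of the Schur stable factor of $D$ as a decoupled block. The resulting matrix is cyclic with characteristic polynomial $D$. Hence it is similar to the companion matrix of $D$, which is an integer matrix. ∎

### B. Problem formulation

Close the loop by $e=w_1+P_h(u+w_2)$ and $u=Ke$, where $K$ denotes (2). If the loop is exponentially stable, the map from $(w_1,w_2)$ to $(e,u)$ and the *stability margin* are
$$T(K):=\begin{bmatrix}I\\K\end{bmatrix}(I-P_hK)^{-1}\begin{bmatrix}I&P_h\end{bmatrix},\qquad b(K):=\frac1{\|T(K)\|}. \tag{5}$$
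Otherwise we set $b(K):=0$. This is the standard measure of robustness in the gap metric [15].

The *multipliers* of (2) are the roots of
$$D_c(z):=\det(zI-F_{k-1}\cdots F_0).$$
The controller is *stable* if they all lie in $|z|<1$. Let $\beta(h,k)$ be the supremum of $b(K)$ over $k$-periodic integer controllers. Let $\beta_{\rm st}(h,k)$ be the supremum over stable $k$-periodic controllers with real matrices.

**Problem 1.** Determine the behavior of $\beta(h,k)$ when the period $\tau:=kh$ of the controller is small.

## III. Main Result

We first bound the margin of every integer controller, and then construct a controller that meets the bound up to a constant. Throughout this section, $\tau$ is assumed sufficiently small. This threshold and all constants, including those in $O(\cdot)$, depend only on the plant (1). In particular, they are uniform in $k$.

### A. Limitation of integer controllers

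The starting point is that the Bode sensitivity integral of an integer controller cannot be small and positive when the loop acts only at low frequencies.

**Lemma 2.** *Let $f$ be a rational function with no pole in $|z|\ge1$ and with $f(\infty)=1$. Suppose that its zeros in $|z|\ge1$ all lie in $|z-1|<1$, and that*
$$\frac1{2\pi}\int_{-\pi}^{\pi}\log|f(e^{\mathrm i\omega})|\,d\omega<\log\theta_0. \tag{6}$$
*If every root in $|z|\ge1$ of an integer monic polynomial $D$ is a zero of $f$, then all roots of $D$ belong to $\{0,1\}$.*

*Proof.* Let $D_1(z)\ne z$ be an irreducible monic factor of $D$. By Jensen's formula, the left side of (6) is the sum of $\log|\alpha|$ over the zeros of $f$ in $|z|>1$. Since $D_1$ has simple roots, $\mathcal M(D_1)<\theta_0$. Thus $D_1$ is reciprocal by (4).

A root $\alpha$ of $D_1$ with $|\alpha|\ge1$ satisfies $|\alpha-1|<1$. If $|\alpha|<1$, then $1/\alpha$ is a root, so $|\alpha-1|=|\alpha|\,|1/\alpha-1|<1$ as well. The integer $D_1(1)$ therefore has modulus less than one, which gives $D_1(z)=z-1$. ∎

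To apply the lemma to periodic controllers, we lift the loop by stacking $k$ consecutive samples of each signal [16]. This gives an LTI system with the same induced norm. Let $\mathbf P(z)$ be the lifted plant, and let $D_p(z):=\det(zI-e^{A\tau})$.

**Lemma 3.** *There is a constant $c$ such that*
$$\|\mathbf P(z)\|\le c\,\tau^r\frac{|z|^n}{|D_p(z)|}\qquad\text{for }|z|\ge1, \tag{7}$$
*and, for every $s_0\ge0$ with $P(s_0)=0$,*
$$\|\mathbf P(e^{s_0\tau})\|\le c\,\tau^r. \tag{8}$$

*Proof.* The impulse response of $P_h$ is $p_t=\int_{(t-1)h}^{th}Ce^{A\sigma}B\,d\sigma$ for $t\ge1$, and $p_t=0$ otherwise. The $(i,j)$ block of $\mathbf P(z)$ is
$$\sum_{l\ge0}p_{i-j+lk}\,z^{-l},\qquad 0\le i,j<k. \tag{9}$$
By the Cayley–Hamilton theorem, the product of (9) and $z^{-n}D_p(z)$ is a polynomial in $1/z$ of degree at most $n$. Its coefficients involve only $p_t$ with $t\le(n+1)k$. These are $O(h\tau^{r-1})$, because $Ce^{A\sigma}B=O(\sigma^{r-1})$. The norm of a $k\times k$ block matrix is at most $k$ times the largest norm of a block, so (7) follows.

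Now let $P(s_0)=0$; there are finitely many such $s_0$. By minimality, $A_0:=A-s_0I$ is invertible. At $z_0=e^{s_0\tau}$, the rational function (9) equals $1$ or $1/z_0$ times the integral of
$$\gamma(\sigma):=Ce^{A\sigma}(I-e^{A_0\tau})^{-1}B$$
over a subinterval of $[0,\tau]$ of length $h$. Write
$$\gamma(\sigma)=-e^{s_0\sigma}C(\tau A_0)^{-1}\vartheta(\tau A_0)B,\qquad \vartheta(x):=\frac{xe^{x\sigma/\tau}}{e^x-1}.$$
The function $\vartheta$ is holomorphic and bounded on $|x|\le1$, uniformly in $\sigma/\tau\in[0,1]$. The first $r$ terms of its Taylor series contribute nothing, since $CA_0^{-1}B=-P(s_0)=0$ and $CA_0^jB=0$ for $0\le j\le r-2$. Hence $\gamma(\sigma)=O(\tau^{r-1})$, which gives (8). ∎

**Proposition 1.** *There is a constant $c_2>0$ with the following property. If a $k$-periodic integer controller $K$ stabilizes $P_h$ and*
$$\|K(I-P_hK)^{-1}\|<\frac1{c_2\tau^r}, \tag{10}$$
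*then all multipliers of $K$ belong to $\{0,1\}$, and the plant (1) is strongly stabilizable.*

*Proof.* Let $\mathbf K$ and $\mathbf R$ be the lifts of $K$ and $K(I-P_hK)^{-1}$. By the maximum principle, the bound (10) holds for $\|\mathbf R(z)\|$ on $|z|\ge1$. Put $\epsilon:=c/c_2$ with $c$ from Lemma 3, and take $c_2$ large enough that $\epsilon\le1/2$.

The matrix $\mathbf D:=\mathbf P(\infty)$ is strictly block lower triangular, and $\mathbf K(\infty)$ is block lower triangular. Hence $\det(I-\mathbf D\mathbf K(\infty))=1$, and the return difference identity reads
$$\det(I+\mathbf P\mathbf R)=\frac1{\det(I-\mathbf P\mathbf K)}=\frac{D_pD_c}{\chi}. \tag{11}$$
Here $\chi$ is the Schur stable monic characteristic polynomial of the lifted closed loop.

By (7) at infinity, $\|\mathbf D\mathbf R(z)\|\le\epsilon$ on $|z|\ge1$. Define
$$f:=\frac{\det(I+\mathbf P\mathbf R)}{\det(I+\mathbf D\mathbf R)}=\det(I+\Xi),\qquad \Xi:=(I+\mathbf D\mathbf R)^{-1}(\mathbf P-\mathbf D)\mathbf R.$$
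By (11), $f$ has no pole in $|z|\ge1$ and vanishes at every root of $D_c$ in that region. Also $f(\infty)=1$.

For small $\tau$, the roots $\pi_1,\dots,\pi_n$ of $D_p$ lie within $1/4$ of $1$. Then $|D_p(z)|/|z|^n$ is bounded above on $|z|\ge1$, and (7) gives
$$\|\Xi(z)\|\le c'\epsilon\,|z|^n/|D_p(z)|$$
for a constant $c'$. If also $|z-1|\ge1$, then $|z-\pi_i|\ge3|z|/8$. For small $\epsilon$ it follows that $\|\Xi(z)\|<1$, and hence $f(z)\ne0$, at all such points.

The rank of $\Xi$ is at most $n$, whatever $k$ is. On the unit circle we therefore have
$$\log|f(z)|\le n\log\Big(1+\frac{c'\epsilon}{|D_p(z)|}\Big)\le n\sum_{i=1}^n\log\Big(1+\frac{(c'\epsilon)^{1/n}}{|z-\pi_i|}\Big).$$
Since $|z-\pi_i|\ge\frac12\big|z-\pi_i/|\pi_i|\big|$, the mean of the right side is at most
$$\frac{n^2}{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{2(c'\epsilon)^{1/n}}{|e^{\mathrm i\omega}-1|}\Big)d\omega .$$
This tends to zero with $\epsilon$, by dominated convergence. Thus Lemma 2 applies once $c_2$ is large, and all roots of $D_c$ belong to $\{0,1\}$.

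Finally, let $s_0\ge0$ satisfy $P(s_0)=0$, and put $z_0=e^{s_0\tau}$. By (8), the real matrix $\mathbf P(z_0)\mathbf R(z_0)$ has norm at most $\epsilon<1$, so (11) is positive at $z_0$. As $\chi(z_0)>0$ and $D_c(z_0)\ge0$, we obtain $D_p(z_0)>0$. Hence $A$ has an even number of real eigenvalues greater than $s_0$, which is (3). ∎

### B. Construction of a matching controller

We use an LTI controller $\tilde K$ that runs once per period, between an averaging sampler and a hold:
$$\eta(l)=\frac1k\sum_{i=0}^{k-1}e(lk-i),\qquad v=\tilde K\eta,\qquad u(lk+i)=v(l)\quad(0\le i<k). \tag{12}$$

If $\tilde K$ is an integer controller, then (12) has a realization (2) with integer $F_t$. Its state consists of the following:

- the state of $\tilde K$, updated once per period and otherwise held;
- running sums of $e/k$ and of $\tilde Ge/k$, where $\tilde G$ is the input matrix of $\tilde K$;
- copies of the state and the input of $\tilde K$ at the latest update, from which $u$ is read out.

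Apart from the state matrix of $\tilde K$, all entries of $F_t$ are $0$ or $1$. The added registers are overwritten in every period, so they do not affect stability.

Let $\lambda$ denote the delay by one period. For the rest of this subsection, put
$$s=(1-\lambda)/\tau .$$
Then $|\lambda|\le1$ implies $\operatorname{Re}s\ge0$ and $|s|\le2/\tau$. Let $\tilde P(\lambda)$ be the transfer function from $v$ to $\eta$. The next lemma describes it away from $\lambda=1$. For $k=1$, the polynomial $\kappa$ carries the limiting sampling zeros of [17].

**Lemma 4.** *There is a polynomial $\kappa$, depending only on $r$ and $k$, such that*
$$\tilde P(\lambda)=\kappa(\lambda)P(s)+O(|s|^{-r-1})\qquad\text{for }|\lambda|\le1,\ |s|\ge2\|A\|+1. \tag{13}$$
*It has degree at most $r+1$ and nonnegative coefficients that sum to one. Moreover,*
$$|\kappa(e^{\mathrm i\omega})|\ge\tfrac13(2/\pi)^{r+2}\qquad\text{for }|\omega|\le3\pi/4. \tag{14}$$

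*Proof.* Let $\mathcal B_m$ be the $(m+1)$-fold convolution of the indicator function of $[0,1]$. Feed a unit pulse of width $\tau$ to a chain of $m$ integrators. Applying $(1-\lambda)^m$ to the response gives $\tau^m\mathcal B_m(t/\tau)$. For this plant, the transfer function from $v$ to $\eta$ is therefore $\kappa_m(\lambda)/s^m$, where
$$\kappa_m(\lambda):=\sum_l\lambda^l\,\frac1k\sum_{i=0}^{k-1}\mathcal B_m(l-i/k).$$
This polynomial has degree at most $m+1$ and nonnegative coefficients. They sum to one because the integer translates of $\mathcal B_m$ do.

Expanding $Ce^{At}B$ in powers of $t$ yields
$$\tilde P(\lambda)=\sum_{m\ge r}CA^{m-1}B\,\kappa_m(\lambda)s^{-m}.$$
This holds for small $\lambda$ by absolute convergence, and extends by analytic continuation to $|\lambda|\le1$, $|s|>\|A\|$. Since $|\kappa_m|\le1$ there, (13) holds with $\kappa:=\kappa_r$.

By Poisson summation, $\kappa(e^{-\mathrm i\omega})=\sum_{l\in\mathbb Z}\alpha(\omega+2\pi l)$, where
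$$\alpha(\omega)=a(\omega)\Big(\frac{1-e^{-\mathrm i\omega}}{\mathrm i\omega}\Big)^{r+1},\qquad a(\omega)=\frac1k\sum_{j=0}^{k-1}e^{-\mathrm i\omega j/k}.$$
Let $0<|\omega|\le3\pi/4$. From $|a(\omega)|=|\sin(\omega/2)|/(k|\sin(\omega/(2k))|)$ we get $|a(\omega)|\ge2/\pi$ and $|a(\omega+2\pi l)|\le|a(\omega)|$. Hence $|\alpha(\omega)|\ge(2/\pi)^{r+2}$, and
$$\sum_{l\ne0}\frac{|\alpha(\omega+2\pi l)|}{|\alpha(\omega)|}\le\sum_{l\neq0}\frac{\omega^2}{(\omega+2\pi l)^2}=\frac{(\omega/2)^2}{\sin^2(\omega/2)}-1<\frac23 .$$
This proves (14). ∎

Take the Smith–McMillan form of the plant over $\mathcal S$ [13]:
$$P=M^{-1}N,\qquad M=\Psi V^{-1},\qquad N=\Phi W^{-1}.$$
Here $V$ and $W$ are unimodular, and $(\Psi,\Phi)$ is left coprime. The matrix $\Psi$ is square diagonal with entries $\psi_i$, and $\Phi$ is rectangular diagonal with entries $\phi_i$, each divisible by $\phi_1$. Thus $\phi_1$ is a greatest common divisor of the entries of $N$. It has relative degree $r$, and in $\operatorname{Re}s\ge0$ it vanishes exactly where $P$ does. The design has three steps.

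*Step 1 (integer denominator).* If (3) holds, set $Q:=0$. Otherwise, choose an integer polynomial $Q$ with $Q(0)=0$ such that, at each real zero $s_0\ge0$ of $\phi_1$,
$$|Q(e^{-s_0})|>1,\qquad \operatorname{sgn}Q(e^{-s_0})=\operatorname{sgn}\frac{\det\Psi(s_0)}{\det\Psi(\infty)}. \tag{15}$$
Such a polynomial is obtained by real interpolation, rational approximation of the coefficients, and clearing of denominators.

Let $\bar Q$ be the maximum of $|Q|$ on the unit circle. Since $2\cos(3\pi/8)<1$, we can fix $m\ge1$ with $(2\cos(3\pi/8))^m\bar Q\le1/2$. Increasing $m$ if needed, we also ensure that
$$d_0(s):=1+2^mQ(e^{-s})$$
is nonzero at every zero of $\phi_1$ in $\operatorname{Re}s\ge0$. Define the integer polynomial
$$d(\lambda):=1+(1+\lambda)^mQ\big(\lambda^{\lceil1/\tau\rceil}\big). \tag{16}$$

*Step 2 (approximate division by $\kappa$).* Put $\rho(\lambda):=1-\kappa(\lambda)\kappa(1/\lambda)$ and
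$$g(\lambda):=(d(\lambda)-1)\,\kappa(1/\lambda)\sum_{i=0}^{\ell-1}\rho(\lambda)^i,$$
so that $d-1-\kappa g=\rho^{\ell}(d-1)$. For fixed $\ell$ and small $\tau$, $g$ is a polynomial.

On the unit circle we have $0\le\rho\le1$. For $3\pi/4\le|\arg\lambda|\le\pi$, the choice of $m$ gives $|d-1|\le1/2$. On the remaining arc, $\rho$ is bounded away from $1$ by (14). Hence we can fix $\ell$, independently of $k$ and $\tau$, such that
$$|d-1-\kappa g|\le\tfrac12,\qquad |g|\le \ell\,2^m\bar Q \tag{17}$$
on the unit circle. By the maximum principle, (17) holds on $|\lambda|\le1$.

As $\tau\to0$, both $d(1-\tau s)$ and $1+g(1-\tau s)$ converge to $d_0(s)$ locally uniformly in $s\in\mathbb C$. The convergence is uniform in $k$, because $\kappa(1)=1$ and $\kappa$ has bounded degree and coefficients.

*Step 3 (numerator).* Let $\mu$ be the number of finite zeros of $\phi_1$ in $\operatorname{Re}s\ge0$. Let $\delta_\tau$ be the unique function of the form $1+\sum_{i=1}^{\mu}a_i(s+1)^{-i}$ that interpolates $1+g(1-\tau s)$ at these zeros, with multiplicity. Its coefficients are real and converge to those of the corresponding interpolant $\delta_0$ of $d_0$.

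By Step 1, the pair $(\Psi\Delta(\delta_0),\Phi)$ is left coprime. Also, $\delta_0\det\Psi$ has the same sign at all zeros of $\phi_1$ in $[0,\infty]$, by (15), or by (3) when $Q=0$. The parity interlacing theorem gives $Z$ over $\mathcal S$ such that
$$U:=\Psi\Delta(\delta_0)-\Phi Z$$
is unimodular. We set $\tilde K:=YX^{-1}$, where
$$X:=V(s)\Delta(d(\lambda)),\qquad Y:=W(s)\Big(Z(s)+\frac{\psi_1(s)\big(1+g(\lambda)-\delta_\tau(s)\big)}{\phi_1(s)}E_{11}\Big). \tag{18}$$
Both matrices are real rational in $\lambda$, with no pole in $|\lambda|\le1$. The controller is causal because $d(0)=1$.

**Proposition 2.** *There is a stabilizing $k$-periodic integer controller $K$ with $\|T(K)\|=O(\tau^{-r})$. If (1) is strongly stabilizable, there is one with $\|T(K)\|=O(1)$.*

*Proof.* We first analyze (12) with the controller (18). Measure each stacked vector of $k$ samples by its root mean square, which does not change $\|T(K)\|$. Let $x$ be the plant state at the times $lk$, and write $\eta=X\zeta$ and $v=Y\zeta$. The loop equations are
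$$\Gamma_\tau\begin{bmatrix}x\\ \zeta\end{bmatrix}=\tilde w,\qquad
\Gamma_\tau:=\begin{bmatrix}sI-\lambda A_\tau&-\lambda B_\tau Y\\-\lambda C_\tau&X-\lambda D_\tau Y\end{bmatrix}. \tag{19}$$
Here $A_\tau=(e^{A\tau}-I)/\tau$ and $B_\tau=\tau^{-1}\int_0^\tau e^{A\sigma}B\,d\sigma$. The matrices $C_\tau$ and $D_\tau$ are the averages of $Ce^{A\theta}$ and $\int_0^\theta Ce^{A\sigma}B\,d\sigma$ over $\theta=h,2h,\dots,kh$. Thus
$$(A_\tau,B_\tau,C_\tau,D_\tau)=(A,B,C,0)+O(\tau).$$

For $|\lambda|\le1$, the vector $\tilde w$ is a linear function of the stacked disturbance $w$ with gain $O(1)$. The stacked $e$ and $u$ are $O(\|x\|+\|v\|+\|w\|)$. It therefore suffices to invert $\Gamma_\tau$ on $|\lambda|\le1$ and to bound $x$ and $v$.

Consider first $|s|\ge R$, where $R$ is a large constant. Then $(sI-\lambda A_\tau)^{-1}=O(1)$, and the Schur complement of this block is $X-\tilde PY$. From (17) and (18),
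$$Y=O(|s|^r),\qquad PY=PWZ+(1+g-\delta_\tau)VE_{11}=gVE_{11}+O(1/|s|).$$
Together with (13), this gives
$$X-\tilde PY=V\Delta(d-\kappa g)+O(1/|s|).$$
By (17), $|d-\kappa g|\ge1/2$. So we can fix $R$ such that $X-\tilde PY$ has a uniformly bounded inverse in this region. The gain from $\tilde w$ to $\zeta$ is then $O(1)$, and the gains to $v$ and $x$ are $O(|s|^r)=O(\tau^{-r})$. If $Q=0$, then $Y=WZ$ is bounded and all these gains are $O(1)$.

Next consider $|s|\le R$. On the compact set $\{\operatorname{Re}s\ge0,\ |s|\le R\}$, the matrices $X$ and $Y$ converge uniformly to
$$X_0=V\Delta(d_0),\qquad Y_0=W\Big(Z+\frac{\psi_1(d_0-\delta_0)}{\phi_1}E_{11}\Big).$$
Near the zeros of $\phi_1$, this follows from the maximum principle on small disks. Direct multiplication gives $MX_0-NY_0=U$. Hence $\Gamma_\tau$ converges uniformly to a matrix with determinant
$$\det(sI-A)\det(X_0-PY_0)=\frac{\det(sI-A)}{\det M}\det U .$$
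By minimality and coprimeness, this has no zero in $\operatorname{Re}s\ge0$. For small $\tau$, both $\Gamma_\tau^{-1}$ and $Y$ are thus $O(1)$ in this region.

Consequently, $\Gamma_\tau$ is invertible on $|\lambda|\le1$. Its first block row and first block column show that the slow-rate plant is stabilizable and detectable. Its second block column shows that $X$ and $Y$ are right coprime. So a minimal realization of $\tilde K$ stabilizes the loop, with the asserted bound on the norm.

The poles of $\tilde K$ in $|z|\ge1$ are the reciprocals of the zeros of $\det X=d\det V$ in $|\lambda|\le1$. These are exactly the roots in $|z|\ge1$ of the integer monic polynomial $z^{\deg d}d(1/z)$. By Lemma 1, applied to the lifted system, $\tilde K$ can be replaced by an integer controller with an arbitrarily small change of $T(K)$. ∎

### C. Main theorem

The two propositions together solve Problem 1.

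**Theorem 1.** *For every plant (1), there exist $\tau_0,c_1,c_2>0$ such that the following hold for all $h>0$ and $k\ge1$ with $kh\le\tau_0$.*

1. *Every $k$-periodic integer controller with $b(K)>c_2(kh)^r$ has all its multipliers in $\{0,1\}$.*
2. *If the plant is not strongly stabilizable, then*
$$c_1(kh)^r\le\beta(h,k)\le c_2(kh)^r .$$
3. *If the plant is strongly stabilizable, then*
$$\beta(h,k)=\beta_{\rm st}(h,k)\ge c_1 .$$

*Proof.* The map in (10) is a block of $T(K)$. Hence Proposition 1 gives statement 1 and the upper bound in statement 2. Proposition 2 gives the lower bounds on $\beta(h,k)$ in statements 2 and 3.

It remains to prove the equality in statement 3. A stable periodic controller is a norm limit of its FIR truncations, which are $k$-periodic integer controllers. By the small gain theorem, $\beta\ge\beta_{\rm st}$.

Conversely, decrease $\tau_0$ so that $c_2\tau_0^r<c_1$. By statement 1, every integer controller with margin close to $\beta(h,k)$ has its multipliers in $\{0,1\}$. Replacing $F_t$ by $\varrho F_t$ with $0<\varrho<1$ makes this controller stable, and the margin converges to the original one as $\varrho\to1$. Thus $\beta_{\rm st}\ge\beta$. ∎

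**Remark 1.** The loss in statement 2 is caused by the integer constraint alone. Replace (18) by any $X(s),Y(s)$ over $\mathcal S$ with $MX-NY=I$. The analysis of (19) then gives a real controller with $\|T(K)\|=O(1)$, for every plant (1).

**Remark 2.** Suppose that the plant is not strongly stabilizable. To keep the margin bounded away from zero as $h\to0$, the period $k$ must be at least of order $1/h$, and $k=\lfloor\tau_0/h\rfloor$ suffices. Periodic control is known to remove the parity obstruction to stabilization [16], but a bounded period cannot restore robustness here. The proof of Proposition 1 uses only that $D_c$ is an integer polynomial. It therefore also covers controllers that are periodically reset [18], whose multipliers are zero.

**Remark 3.** By Proposition 1, the large gain is always present in the map from $w_1$ to $u$. This is the channel through which sensor noise, and the errors from quantizing and encrypting the measurement, reach the actuator.

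### D. Numerical example

For the inverted pendulum of [11], the numerator of the plant is $\nu(s)=0.014s^2-0.392$ and the denominator is $(0.7s^2+0.1s)\nu(s)-0.0016s^4$. The denominator has a positive leading coefficient and is negative at the zero $s_0=\sqrt{28}$. Thus (3) fails and $r=2$. The best margin of LTI integer controllers is of exact order $h^2$.

The upper bound can be made explicit in simple cases. Consider
$$P(s)=\frac{s-1}{s(s-2)},\qquad P_h(z)=\frac{h/2}{z-1}+\frac{(e^{2h}-1)/4}{z-e^{2h}} .$$
On the unit circle, $|z-e^{2h}|\ge e^h|z-1|$, so $|P_h(z)|\le\sinh h/|z-1|$. Suppose that an LTI integer controller has $b(K)\ge\frac{20}3\sinh h$. Then $f=1/(1-P_hK)=D_pD_c/\chi$ satisfies $|(z-1)(f(z)-1)|\le0.15$ on the unit circle, and hence on $|z|\ge1$. The left side of (6) is at most
$$\int_0^1\log(1+0.075/x)\,dx<0.273<\log\theta_0 .$$
By Lemma 2, all roots of $D_c$ belong to $\{0,1\}$. But $P_h$ has a zero $z_0\in(1,e^{2h})$, where $f(z_0)=1$ and $D_p(z_0)<0$. This is a contradiction, so
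$$\beta(h,1)\le\tfrac{20}{3}\sinh h\qquad\text{for every }h>0 .$$

At $h=10^{-4}$, no LTI integer controller of any order has a margin above $6.7\times10^{-4}$. In comparison, the continuous-time controller $(1-14s)/(s-9)$ places all closed-loop poles at $-1$. Its squared closed-loop gain is
$$\frac{(\omega^4+5\omega^2+1)(197\omega^2+82)}{(1+\omega^2)^3}<19^2,$$
so its margin exceeds $0.05$.

## IV. Solution to Conversion Problem

In this section, the plant is any strictly proper discrete-time LTI system with a minimal realization, and all controllers are LTI. The map $T(K)$ is defined as in (5). Unlike in [11], the aim is to preserve all of the closed-loop maps in (5), up to an arbitrarily small error.

**Problem 2.** Given a stabilizing controller $K_0$, decide whether there are stabilizing integer controllers $K_j$ such that $\|T(K_j)-T(K_0)\|\to0$.

**Definition 1.** A finite multiset $\Pi\subset\{|z|>1\}$, possibly empty, is a *Pisot set* if it is exactly the multiset of roots in $|z|\ge1$ of some integer monic polynomial.

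For real $\theta>1$, the set $\{\theta\}$ is a Pisot set precisely when $\theta$ is a Pisot number. By Lemma 1, a controller whose unstable poles form a Pisot set can be converted. The difficulty is to show that controllers of unbounded order produce no further limits.

For one unstable pole, this is essentially Salem's theorem that the Pisot numbers form a closed set [19]. Kelly [20] treated conjugate pairs, and Cantor [21] studied general tuples. We are not aware of a published proof for arbitrary multisets, so we give one. The first lemma is a uniform version of the pigeonhole arguments used to prove rationality of integer power series [22]. Its proof borrows the regularity decomposition of additive combinatorics and the entropy method of discrepancy theory.

**Lemma 5.** *For every $\epsilon>0$ there exists $L$ with the following property. Let $a(\lambda)=\sum a_t\lambda^t$ and $b(\lambda)=\sum b_t\lambda^t$ be real power series with $\sum a_t^2\le1$ and $\sum b_t^2\le1$. Then there are integer polynomials $u$ and $q$, not both zero and of length at most $L$, such that every coefficient of $ua-qb$ has modulus less than $\epsilon$.*

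*Proof.* Put $\rho=\epsilon/4$. Fix a positive integer $\Lambda$ with
$$2\log(2\Lambda+1)>\tfrac32\big(1+\log(1+6\Lambda/\rho)\big)+1, \tag{20}$$
and let $\delta=\rho^2/(20\Lambda^2)$.

For a set $E$ of $\nu$ nonnegative integers, the $j$-fold sumset $E+\dots+E$ has at most $(j+1)^\nu$ elements. Since this growth is polynomial, one such sumset $S$ satisfies
$$|S+E|\le\tfrac32|S|,\qquad |S|\le\varphi(\nu), \tag{21}$$
where $\varphi$ depends only on $\nu$. Choose integers $1=\nu_0<\nu_1<\cdots$ with $4\Lambda\varphi(\nu_i)\sqrt{2/\nu_{i+1}}\le\rho$.

Rank the indices $t$ in nonincreasing order of the weight $a_t^2+b_t^2$. The total weight is at most $2$. So, for some $i<\lceil2/\delta\rceil$, the indices with rank in $(\nu_i,\nu_{i+1}]$ have total weight at most $\delta$. Split $a$ and $b$ into three parts, supported on the ranks up to $\nu_i$, on the ranks in $(\nu_i,\nu_{i+1}]$, and on the remaining indices. The coefficients of the third parts have modulus at most $\sqrt{2/\nu_{i+1}}$. Let $E$ be the index set of the first parts, and take $S$ as in (21).

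Draw the coefficients of $u$ and $q$ on $S$ independently and uniformly from $\{-\Lambda,\dots,\Lambda\}$, and set the others to zero. The pair $(u,q)$ has entropy $2|S|\log(2\Lambda+1)$. Write $ua-qb=y_1+y_2+y_3$ according to the splitting. Round each coefficient of $y_1/\rho$ and $y_2/\rho$ to the nearest integer.

We bound the entropy of the rounded values using two facts. First, the rounded value of $x$ has modulus at most $\min(2|x|,16x^4)$. Second, an integer random variable with mean modulus $x/2$ has entropy at most
$$\log(1+x)+x\log(1+1/x)\le\min\big(1+\log(1+x),\,2\sqrt x\big).$$
The second fact follows by enumerating $\mathbb Z$ as $0,1,-1,2,\dots$ and comparing with the geometric distribution.

The series $y_1$ is supported on $S+E$, and each of its coefficients has variance at most $2\Lambda^2$. Its rounded coefficients thus have total entropy at most $\frac32|S|(1+\log(1+6\Lambda/\rho))$.

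Let $\sigma_t^2$ be the variance of the $t$-th coefficient of $y_2$, so that $\sum\sigma_t^2\le\delta\Lambda^2|S|$. The fourth moment of this coefficient is at most $3\sigma_t^4$, because the uniform distribution has kurtosis less than $3$. Its rounded value therefore has mean modulus at most $48\sigma_t^4/\rho^4$ and entropy at most $20\sigma_t^2/\rho^2$. The sum over $t$ is at most $|S|$.

By (20), the rounded values have less entropy than $(u,q)$. Hence two different pairs give the same rounded values. For their difference, every coefficient of each of $y_1$, $y_2$, and $y_3$ has modulus at most $\rho$. The lengths are at most $2\Lambda\varphi(\nu_i)$, which is bounded in terms of $\epsilon$. ∎

The second lemma handles roots on the unit circle. It uses the classical combination of Descartes' rule of signs and the argument principle.

**Lemma 6.** *Let*
$$q_j(\lambda)=\sum_{i=0}^{\iota}\lambda^{n_{ij}}p_i(\lambda),\qquad n_{0j}=0,\qquad n_{i+1,j}-n_{ij}\to\infty\quad(j\to\infty), \tag{22}$$
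*where the polynomials $p_i$ are fixed and $p_0\ne0$. Let $|\zeta|=1$ and $p_0(\zeta)=0$. Suppose that, in some fixed neighborhood of $\zeta$, no $q_j$ has a zero with $|\lambda|<1$. Then $p_i(\zeta)=0$ for all $i$.*

*Proof.* Suppose otherwise. By the Riemann–Lebesgue lemma, the mean of $|q_j|^2$ over any fixed arc converges to the mean of $\sum_i|p_i|^2$. So, along a subsequence, there are points $\zeta_j\to\zeta$ on the unit circle with $|q_j(\zeta_j)|$ bounded away from zero.

Pass to a further subsequence on which $\zeta_j^{n_{ij}}p_i(\zeta)$ converges to some $\gamma_i$, and each ratio $n_{ij}/n_{i'j}$ converges in $[0,\infty]$, for $i,i'\ge1$. Then $\sum_{i\ge1}\gamma_i\ne0$. Group together the indices whose ratio tends to $1$. Take the first group in which the $\gamma_i$ have a nonzero sum $\gamma$, and let $N_j$ be one of its exponents. Locally uniformly in $\operatorname{Re}s>0$,
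$$q_j(\zeta_je^{-s/N_j})\to\gamma e^{-s}+\sum_l\gamma'_le^{-\mu_ls},$$
where the sum is finite and every $\mu_l>1$.

Fix $\sigma>0$ such that, on $\operatorname{Re}s=\sigma$, the last sum has at most half the modulus of $\gamma e^{-s}$. For any fixed $\Theta>0$ and large $j$, the argument of $q_j$ then changes by at least $2\Theta-\pi$ in modulus along the arc
$$\{\zeta_je^{-(\sigma+\mathrm iy)/N_j}:|y|\le\Theta\}.$$
Close this arc by two radial segments and an arc of $|\lambda|=\varrho$, where $\varrho<1$ is fixed, close to $1$, and satisfies $p_0(\varrho\zeta)\ne0$. For large $j$, $q_j$ has no zero on or inside this contour.

On the inner arc the change of argument tends to zero, since $q_j\to p_0$ and the arc shrinks to a point. Let $L$ bound the number of terms of $q_j$. On a radial segment, multiply $q_j$ by a constant that makes its initial value positive. Its real part is then a nonzero real polynomial in $|\lambda|$ with at most $L$ terms, so it has fewer than $L$ positive roots. Hence the argument changes by at most $\pi L$ on each segment.

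For $\Theta>\pi(L+1)$, the total change of argument is nonzero. This contradicts the argument principle. ∎

We also need a theorem of Bombieri and Zannier, in the following form [23, Thm. 4.1], [24, Thm. 3.1]. For $\mathbf a\in\mathbb Z^\nu$, write $\lambda^{\mathbf a}:=(\lambda^{a_1},\dots,\lambda^{a_\nu})$.

> **(BZ)** Let $U$ and $Q$ be coprime integer Laurent polynomials in $\nu$ variables. There is a finite set of nonzero vectors in $\mathbb Z^\nu$ with the following property. If $U(\alpha^{\mathbf a})=Q(\alpha^{\mathbf a})=0$ for a nonzero algebraic number $\alpha$ that is not a root of unity, then $\mathbf a$ is orthogonal to one of these vectors.

This is the cited theorem applied to each component of the common zero set, which has codimension at least two. Our use of it follows the treatment of sparse greatest common divisors in [25].

**Proposition 3.** *Let $D_j$ be integer monic polynomials with bounded Mahler measures, and let $\Pi\subset\{|z|>1\}$ be a multiset of size $m$. Suppose that $m$ roots of $D_j$ converge to $\Pi$, and that all other roots of $D_j$ in $|z|\ge1$, if any, converge uniformly to $1$. Then $\Pi$ is a Pisot set.*

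*Proof.* We pass to subsequences freely. We may assume that the $m$ converging roots are distributed among the irreducible factors of $D_j$ in the same way for all $j$. A union of Pisot sets, with multiplicities added, is a Pisot set. So it suffices to treat irreducible $D_j$ and $m\ge1$. Let $\bar{\mathcal M}$ bound the Mahler measures.

Suppose first that the $D_j$ are reciprocal. For large $j$, all but $2m$ of the roots lie within $1/2$ of $1$, so
$$1\le|D_j(1)|\le(\bar{\mathcal M}+1)^{2m}\,2^{2m-\deg D_j}.$$
The degrees and the roots are thus bounded, and we may assume that $D_j$ does not depend on $j$. Since $D_j(1)\ne0$, its roots in $|z|\ge1$ are exactly $\Pi$.

Suppose now that the $D_j$ are nonreciprocal. Then $d_j(\lambda):=\lambda^{\deg D_j}D_j(1/\lambda)$ is coprime to $D_j(\lambda)$ and has no zero on the unit circle. Following Salem [19], consider $g_j:=D_j(\lambda)/d_j(\lambda)$. It has integer Taylor coefficients and modulus one on the circle.

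Let $a_j$ be the Blaschke product formed from the zeros of $d_j$ in $|\lambda|<1$, and let $b_j:=a_jg_j$. Both are real power series whose squared coefficients sum to one, and $|a_j(0)|=1/\mathcal M(D_j)$. Apply Lemma 5 with $\epsilon=1/\bar{\mathcal M}$. It gives integer polynomials $u_j,q_j$ of bounded length such that all coefficients of $a_j(u_j-q_jg_j)$ have modulus less than $\epsilon$. If the integer series $u_j-q_jg_j$ were nonzero, the first nonzero coefficient of this product would have modulus at least $|a_j(0)|\ge\epsilon$. Hence $g_j=u_j/q_j$.

Since the lengths are bounded, along a subsequence we can write
$$g_j=U(\lambda^{\mathbf a_j})/Q(\lambda^{\mathbf a_j}),\qquad \mathbf a_j\in\mathbb Z^\nu,$$
with fixed integer Laurent polynomials $U$ and $Q$. Among all subsequences and all such representations, take one with the least $\nu$, and cancel the greatest common divisor of $U$ and $Q$.

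No nonzero integer vector is orthogonal to $\mathbf a_j$ for infinitely many $j$. Otherwise, those $\mathbf a_j$ would lie in a lattice of rank $\nu-1$, and a monomial substitution would reduce $\nu$. By (BZ), for large $j$, all common nonzero roots of $U(\lambda^{\mathbf a_j})$ and $Q(\lambda^{\mathbf a_j})$ are roots of unity.

By Gauss's lemma, $Q(\lambda^{\mathbf a_j})$ is therefore the product of $d_j$, an integer, a power of $\lambda$, and cyclotomic polynomials. Removing the integer and the power of $\lambda$ does not increase the length. We may thus redefine $q_j$ as a polynomial of bounded length such that
$$q_j=\pm\,d_j\cdot(\text{a product of cyclotomic polynomials}),\qquad q_j(0)=1. \tag{23}$$

Along a subsequence, the list of nonzero coefficients of $q_j$ is fixed, and each gap between consecutive exponents is either constant or tends to infinity. Hence $q_j$ has the form (22), with integer polynomials $p_i$ and $p_0(0)=1$. In particular, $q_j\to p_0$ locally uniformly in $|\lambda|<1$. By (23) and Hurwitz's theorem, the zeros of $p_0$ in $|\lambda|<1$ are exactly the reciprocals of $\Pi$.

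Let $\zeta\ne1$ be a zero of $p_0$ on the unit circle. The zeros of $q_j$ in the open disk stay away from $\zeta$, so Lemma 6 gives $q_j(\zeta)=0$. By (23), $\zeta$ is a root of unity. Remove all cyclotomic factors from $p_0$ and reverse its coefficients. Up to sign, the result is an integer monic polynomial whose roots in $|z|\ge1$ are exactly $\Pi$. ∎

We can now answer Problem 2, allowing integral action in the pre-designed controller.

**Theorem 2.** *Let an LTI controller $K_0$ stabilize a strictly proper discrete-time LTI plant. Suppose that its state matrix has no eigenvalue on the unit circle other than $1$, and let $\Pi$ be the multiset of its eigenvalues in $|z|>1$. Then the following are equivalent.*

1. *There are stabilizing LTI integer controllers $K_j$, of any orders, with $\|T(K_j)-T(K_0)\|\to0$.*
2. *$\Pi$ is a Pisot set.*

*Proof.* Suppose that $\Pi$ is a Pisot set. Move the eigenvalue $1$ of $K_0$, if present, slightly into the unit disk, leaving the other eigenvalues fixed. This changes $T(K_0)$ arbitrarily little, and Lemma 1 then applies.

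Conversely, suppose that statement 1 holds. Write the plant as $P_d=M^{-1}N$, with $(M,N)$ left coprime over the stable proper discrete-time transfer functions. For $j\ge0$, put
$$X_j:=(I-P_dK_j)^{-1}M^{-1}.$$
The first block row of $T(K_j)$ is $X_j\,[M\ \ N]$, and $[M\ \ N]$ has a stable right inverse. Hence $X_j$ is stable, and $f_j:=\det X_j$ converges to $f_0$ uniformly on $|z|\ge1$.

Let $D_p$, $D_j$, and $\chi_j$ be the characteristic polynomials of the plant, of $K_j$, and of the closed loop. Then
$$f_j=\frac{D_p}{\det M}\cdot\frac{D_j}{\chi_j},\qquad f_j(\infty)=\frac1{\det M(\infty)}.$$
The first factor has no finite zero or pole in $|z|\ge1$. So the zeros of $f_j$ in this region are exactly the roots of $D_j$ there.

By Jensen's formula, $\mathcal M(D_j)\le|\det M(\infty)|\max_{|z|=1}|f_j(z)|$, which is bounded. The zeros of $f_0$ in $|z|\ge1$ are $\Pi$ and possibly $1$. By uniform convergence and Rouché's theorem, the polynomials $D_j$, $j\ge1$, satisfy the hypotheses of Proposition 3. Thus $\Pi$ is a Pisot set. ∎

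**Remark 4.** There are only countably many Pisot sets. Consider the stabilizing controllers of a given order with at least one eigenvalue outside the unit circle and none on it. On an open dense subset of these, the conversion error has a positive lower bound, depending on the controller, that no increase of order removes. For instance, conversion fails whenever the only pole in $|z|\ge1$ is simple and lies in $(1,\theta_0)$, since $\theta_0$ is the smallest Pisot number.

### A. Numerical example

Take the pre-designed pendulum controller of [11, Sec. IV], regarding its printed coefficients as exact. Its denominator is
$$(z-1)(z^4-1.8826z^3-1.7759z^2-1.2911z+2.5413).$$
The roots of the quartic are approximately $2.61$, $0.77$, and $-0.75\pm0.84\,\mathrm i$. A real factor of the quartic that vanishes at the first root has root sum approximately $2.61$, $3.38$, $1.12$, or $1.88$. None of these is an integer, so the first root is not an algebraic integer.

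By Theorem 2, the closed-loop map (5) of this controller is at a positive distance from that of every LTI integer controller, uniformly in the order. This holds although the method of [11] preserves its transfer function from the reference to the output exactly.

## V. Conclusion

The integer constraint, which does not obstruct stabilization, does limit performance. For a strictly proper plant that is not strongly stabilizable, the best margin of linear $k$-periodic integer controllers is of exact order $(kh)^r$ when $kh$ is small. Robust control of such a plant under fast sampling thus requires either a period of order at least $1/h$ or a resource outside (2), such as re-encryption. At a fixed sampling period, an LTI controller with no pole on the unit circle other than $1$ can be approximated in closed loop by LTI integer controllers exactly when its poles outside the circle form a Pisot set.

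## References

[1] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *Proc. IEEE Conf. Decision Control*, 2015.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo, and G. J. Pappas, "Encrypted control for networked systems: An illustrative introduction and current challenges," *IEEE Control Syst. Mag.*, 2021.

[3] J. H. Cheon, K. Han, H. Kim, J. Kim, and H. Shim, "Need for controllers having integer coefficients in homomorphically encrypted dynamic system," in *Proc. IEEE Conf. Decision Control*, 2018.

[4] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, 2023.

[5] N. Schlüter, M. Neuhaus, and M. Schulze Darup, "Encrypted dynamic control with unlimited operating time via FIR filters," in *Proc. Eur. Control Conf.*, 2021.

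[6] J. Kim, H. Shim, H. Sandberg, and K. H. Johansson, "Method for running dynamic systems over encrypted data for infinite time horizon without bootstrapping and re-encryption," in *Proc. IEEE Conf. Decision Control*, 2021.

[7] M. S. Tavazoei, "Nonminimality of the realizations and possessing state matrices with integer elements in linear discrete-time controllers," *IEEE Trans. Autom. Control*, pp. 3698–3703, 2023.

[8] M. S. Tavazoei, "Pisot-number-based discrete-time controllers with integer state matrices to ensure monotonic closed-loop step responses," *IEEE Trans. Autom. Control*, pp. 8238–8243, 2023.

[9] N. Schlüter and M. Schulze Darup, "On the stability of linear dynamic controllers with integer coefficients," *IEEE Trans. Autom. Control*, pp. 5610–5613, 2022.

[10] S. Schlor and F. Allgöwer, "Comparison and performance analysis of dynamic encrypted control approaches," arXiv:2510.17333, 2025.

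[11] J. Lee, D. Lee, and J. Kim, "Stabilization by controllers having integer coefficients," arXiv:2505.00481, 2025.

[12] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[13] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[14] C. J. Smyth, "On the product of the conjugates outside the unit circle of an algebraic integer," *Bull. London Math. Soc.*, vol. 3, 1971.

[15] T. T. Georgiou and M. C. Smith, "Optimal robustness in the gap metric," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[16] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[17] K. J. Åström, P. Hagander, and J. Sternby, "Zeros of sampled systems," *Automatica*, vol. 20, 1984.

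[18] C. Murguia, F. Farokhi, and I. Shames, "Secure and private implementation of dynamic controllers using semihomomorphic encryption," *IEEE Trans. Autom. Control*, 2020.

[19] R. Salem, "A remarkable class of algebraic integers. Proof of a conjecture of Vijayaraghavan," *Duke Math. J.*, vol. 11, pp. 103–108, 1944.

[20] J. B. Kelly, "A closed set of algebraic integers," *Amer. J. Math.*, vol. 72, pp. 565–572, 1950.

[21] D. G. Cantor, "On sets of algebraic integers whose remaining conjugates lie in the unit circle," *Trans. Amer. Math. Soc.*, vol. 105, pp. 391–406, 1962.

[22] D. G. Cantor, "Power series with integral coefficients," *Bull. Amer. Math. Soc.*, vol. 69, 1963.

[23] E. Bombieri, D. Masser, and U. Zannier, "Anomalous subvarieties—structure theorems and applications," *Int. Math. Res. Not.*, 2007.

[24] F. Amoroso, L. Leroux, and M. Sombra, "Overdetermined systems of sparse polynomial equations," arXiv:1307.5788.

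[25] M. Filaseta, A. Granville, and A. Schinzel, "Irreducibility and greatest common divisor algorithms for sparse polynomials," in *Number Theory and Polynomials*. Cambridge Univ. Press, 2008.
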